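# Pooled regularized gap functions and the complexity of Kelley's method for proximal point subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter use the regularized gap function to accept or reject a trial solution of a proximal subproblem. We ask what happens if the rejected points are pooled, and the point at which the pooled gap is attained is tried next. This is Kelley's cutting-plane method, with no stepsize and no line search. We analyze it for variational inequalities that are strongly monotone with respect to the solution, with a known modulus; monotone proximal subproblems are of this kind. The method halves its bound on the squared error within $\lceil 100K\rceil$ operator evaluations, where $K\ge1$ is a Lipschitz constant of the forward map above a scale set by the current bound. As the target error tends to zero, the method therefore has the optimal dimension-free order of complexity among deterministic methods, both for Lipschitz operators and for every Hölder class. The usual aggregation into two cuts can need order $K^2$ evaluations. In the Lipschitz case, five suitably chosen cuts need only order $K$.

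**Key words.** variational inequalities – proximal point subproblems – error bound – regularized gap function – cutting-plane method – complexity

## 1. Introduction

An error bound normally tells an algorithm when to stop. This paper studies an algorithm in which the error bound also selects the next point.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:C\to\mathcal H$. The problem $\mathrm{VIP}(F,C)$ asks for $x^*\in C$ with $\langle F(x^*),u-x^*\rangle\ge0$ for all $u\in C$. Its regularized gap function [1, 7], with parameter $\alpha>0$, is

$$f_\alpha(z)=\max_{u\in C}\Big\{\langle F(z),z-u\rangle-\frac1{2\alpha}\|z-u\|^2\Big\}.\tag{1}$$

The main example is the proximal subproblem for a monotone map $F_0$, with center $x$ and parameter $\lambda>0$:

$$F(z)=\lambda F_0(z)+z-x.\tag{2}$$

Solodov and Svaiter [19] accept a trial point $y$ for (2) if $2f_1(y)\le\sigma\|y-x\|^2$, with $\sigma<1$. They then move the center to the maximizer in (1). The choice of trial points is left open, and rejected points play no role.

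Yet each rejected point leaves behind a quadratic function that restricts the location of the solution. Given $z_0,\dots,z_{k-1}\in C$, define the *pooled gap*

$$G_k=2\alpha\max_{u\in C}\ \min_{i<k}\Big\{\langle F(z_i),z_i-u\rangle-\frac1{2\alpha}\|z_i-u\|^2\Big\},\tag{3}$$

and let the next trial point $z_k$ be the maximizer. *How fast does $G_k$ tend to zero?*

We assume throughout, as in the error bound [19, Theorem 2], that for some $x^*\in C$ and $\mu>0$,

$$\langle F(z),z-x^*\rangle\ge\mu\|z-x^*\|^2\quad\forall z\in C,\qquad \alpha\ge1/\mu.\tag{4}$$

For (2) one takes $\alpha=\mu=1$, and the method then has no parameter. Under (4), $\|z_k-x^*\|^2\le G_k$.

Let $h=I-\alpha F$ be the forward map. Our main result, Theorem 1, says that $G_p$ is halved within $\lceil100K\rceil$ iterations if $K\ge1$ and $h$ is $K$-Lipschitz at distances above $\sqrt{G_p/K}$. This gives the optimal order of complexity on Lipschitz and Hölder classes, in the sense of Proposition 1. An analysis based only on the previous aggregate cut and the newest cut, as is customary for bundle methods, cannot improve on order $K^2$ (Example 1). For Lipschitz $h$, five cuts are enough to obtain order $K$ (Theorem 2). We count evaluations of $F$, and assume that the convex problems (3) are solved exactly.

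The iteration is Kelley's method [8] applied to the regularized dual gap function of Yamashita and Fukushima [21]. Cutting planes for monotone problems have a long history [17], including level and bundle variants [10, 4]. The closest work is that of Nesterov and Scrimali [16]. They average the same quadratics, but compute the weights from the Lipschitz constant and add a second projected step. In convex minimization, geometric descent [2] and optimal quadratic averaging [6] also combine quadratic minorants, and they obtain acceleration through a line search.

In the Lipschitz case, the order $K\log(1/\delta)$ for accuracy $\delta$ is attained by methods with tuned stepsizes [16, 9]. Stepsizes can also be estimated adaptively [11]. For strongly monotone Hölder problems, the universal method of [20] uses backtracking, the target accuracy and a bound on the initial distance, and its estimate has a logarithmic factor that ours avoids. The recent line-search-free universal method [5] covers stochastic monotone problems, but assumes a bounded feasible set. To our knowledge, it was not known that the greedy rule (3) attains the optimal orders with none of these devices.

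Section 2 develops the pooled error bound and relates it to the merit function of [19]. Section 3 contains the complexity results and their use in proximal methods. Section 4 lists some open points.

## 2. Pooled gap functions and error bounds

For $z\in C$, put

$$q_z(u)=2\alpha\langle F(z),u-z\rangle+\|u-z\|^2 .$$

Then $q_z(z)=0$ and $2\alpha f_\alpha(z)=-\min_Cq_z$. A *cut* is a finite convex combination $P=\sum_i\pi_iq_{z_i}$. Up to an additive constant, $P(u)$ equals $\|u-c(P)\|^2$, where $c(P)=\sum_i\pi_ih(z_i)$. Hence any two cuts satisfy

$$(P-P')(u)-(P-P')(u')=2\langle c(P')-c(P),u-u'\rangle.\tag{5}$$

### 2.1. General properties

A *bundle* $\mathcal B$ is a nonempty finite family of cuts. Let $z$ be the minimizer of $\max_{P\in\mathcal B}P$ over $C$, and let $-G$ be the minimum value. Thus $P(z)\le-G$ for all $P\in\operatorname{conv}\mathcal B$.

By the optimality conditions, $z$ also minimizes over $C$ some convex combination $Q$ of the members of $\mathcal B$ that equal $-G$ at $z$. We call $Q$ the *aggregate*, its coefficients the *multipliers*, and $(z,G,Q)$ the *data* of $\mathcal B$. If the multipliers are not unique, any choice is allowed.

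**Lemma 1.** *Let $\mathcal B$ have data $(z,G,Q)$, with $Q=\sum_i\pi_iq_{z_i}$. Then*

$$Q(u)\ge-G+\|u-z\|^2\quad\forall u\in C,\tag{6}$$

$$\|z-x^*\|^2+\sum_i\pi_i\|z_i-x^*\|^2\le G.\tag{7}$$

*Let $\mathcal B'$ have data $(z',G',Q')$. Suppose that $Q=\theta R+(1-\theta)P$ for cuts $R,P$ and $\theta\in[0,1]$, where $\theta=1$ or $P\in\operatorname{conv}\mathcal B'$. Then*

$$\theta\,(R(z')+G')\ge G'-G+\|z'-z\|^2.\tag{8}$$

*In particular, if $Q\in\operatorname{conv}\mathcal B'$, then*

$$\|z'-z\|^2\le G-G'.\tag{9}$$

*Proof.* Inequality (6) follows from the strong convexity of $Q$. By (4), $q_{z_i}(x^*)\le-\|z_i-x^*\|^2$, so (6) at $u=x^*$ gives (7). Since $Q(z')\le\theta R(z')-(1-\theta)G'$, (6) at $u=z'$ gives (8). For (9), take $\theta=0$. □

For a single point, (7) contains the bound $\|z_0-x^*\|^2\le2\alpha f_\alpha(z_0)$ of [19, Theorem 2].

The next lemma shows that a cut with a positive multiplier contributes to the progress of later iterations, as long as its center $c(\cdot)$ is close to those of the later cuts.

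**Lemma 2.** *Let $\mathcal B_0,\dots,\mathcal B_n$ have data $(Z_b,\Gamma_b,Q_b)$, and let $R_0,\dots,R_n$ be cuts with $R_b(Z_b)=-\Gamma_b$. For $b\ge1$, put*

$$X_b=\|Z_b-Z_{b-1}\|,\qquad s_b=R_b(Z_{b-1})+\Gamma_{b-1}.$$

*Suppose that $Q_0=\theta R_0+(1-\theta)P$, where $\theta\in[0,1]$ and $R_0,P\in\operatorname{conv}\mathcal B_n$. Then, for $0\le t\le\theta$,*

$$\Gamma_0-\Gamma_n\ge\|Z_n-Z_0\|^2+t\sum_{b=1}^n\big(s_b-2\|c(R_b)-c(R_0)\|X_b\big).\tag{10}$$

*Proof.* Let $E_b=R_0(Z_b)+\Gamma_b$, so that $E_0=0$ and $E_n\le0$. We have

$$E_b=(R_0-R_b)(Z_b),\qquad E_{b-1}-s_b=(R_0-R_b)(Z_{b-1}).$$

By (5), $E_b-E_{b-1}\le-s_b+2\|c(R_b)-c(R_0)\|X_b$. Sum these inequalities, and combine the result with

$$tE_n\ge\theta E_n\ge\Gamma_n-\Gamma_0+\|Z_n-Z_0\|^2,$$

which follows from (8). □

### 2.2. The case of proximal subproblems

Let $T$ be maximal monotone with domain $C$, and let $F_0(z)\in T(z)$ for $z\in C$. The usual case is $T=F_0+N_C$, with $N_C$ the normal cone. Define $F$ by (2), and take $\alpha=1$. Monotonicity of $T$ gives (4) with $\mu=1$ and $x^*=(I+\lambda T)^{-1}x$. Here $h=x-\lambda F_0$, and

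$$q_z(u)=2\lambda\langle F_0(z),u-z\rangle+\|u-x\|^2-\|z-x\|^2.\tag{11}$$

Following [3], write $v\in T^\varepsilon(y)$ if $\langle v-w,y-u\rangle\ge-\varepsilon$ whenever $w\in T(u)$. The merit function of [19] is

$$S(y,v)=\|\lambda v+y-x\|^2+2\lambda\inf\{\varepsilon\ge0: v\in T^\varepsilon(y)\}.$$

The following extends [19, Lemma 4] from one trial point to a pool.

**Lemma 3.** *Let a bundle have data $(z,G,Q)$, with $Q=\sum_i\pi_iq_{z_i}$. Put*

$$y=\sum_i\pi_iz_i,\qquad v=\frac{x-z}{\lambda},\qquad\varepsilon=\frac{G-\|y-z\|^2}{2\lambda}.$$

*Then $\varepsilon\ge0$, $v\in T^\varepsilon(y)$ and $S(y,v)\le G$.*

*Proof.* Let $w\in T(u)$. By monotonicity, (11), (6) and the convexity of the squared norm,

$$2\lambda\langle w,y-u\rangle\le2\lambda\sum_i\pi_i\langle F_0(z_i),z_i-u\rangle\le G+\|u-x\|^2-\|u-z\|^2-\|y-x\|^2.$$

Subtracting the identity

$$2\lambda\langle v,y-u\rangle=\|u-x\|^2-\|u-z\|^2+\|y-z\|^2-\|y-x\|^2$$

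gives $\langle w-v,y-u\rangle\le\varepsilon$. The choice $u=y$ shows that $\varepsilon\ge0$. Finally, $\lambda v+y-x=y-z$. □

## 3. Algorithmic applications

### 3.1. Kelley's method

We return to the general setting (4), and write $q_k$ for $q_{z_k}$.

**Algorithm 1.** Choose $m\ge1$ points $z_0,\dots,z_{m-1}\in C$. For $k\ge m$, compute the data $(z_k,G_k,Q_k)$ of $\mathcal B_k=\{q_0,\dots,q_{k-1}\}$, and evaluate $F(z_k)$.

This is rule (3). By (9), $\|z_l-z_k\|^2\le G_k-G_l$ for $l\ge k\ge m$.

Let $\theta$ be the multiplier of the newest cut $q_k$ in $Q_{k+1}$. Since $q_k(z_k)=0$, (8) and (9) give

$$\theta G_k\ge G_k-G_{k+1}+\|z_{k+1}-z_k\|^2\ge2\|z_{k+1}-z_k\|^2.\tag{12}$$

Moreover, $\theta>0$ if $G_{k+1}>0$. Otherwise (12) would give $z_{k+1}=z_k$, and then $0=q_k(z_{k+1})\le-G_{k+1}$.

This multiplier acts as a stepsize. Shifting it from one cut to the next resembles the extrapolation of Popov [18]. The proof below shows that, when summed over suitable blocks of iterations, it grows while it is small compared with $1/K$. It may collapse after becoming large, but Lemma 2 bounds the cost of recovery. The use of a scale-dependent Lipschitz constant follows [15].

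**Theorem 1.** *Consider Algorithm 1 under (4). Let $p\ge m$, $G_p>0$, $K\ge1$ and $\rho=\sqrt{G_p/K}$. Suppose that all trial points satisfy*

$$\|h(z_i)-h(z_j)\|\le K\max\{\|z_i-z_j\|,\rho\}.\tag{13}$$

*Then $G_{p+N}\le G_p/2$ for every integer $N\ge100K$.*

*Proof.* Put $G=G_p$ and $\tau=1/(8K)$. We assume that $G_{p+N}>G/2$, and show that $N<100K$.

Let $k_0=p$. While $k_{b-1}<p+N$, let $k_b$ be the first index in $(k_{b-1},p+N]$ with $\|z_{k_b}-z_{k_{b-1}}\|>\rho$. If there is none, let $k_b=p+N$. The construction ends with $k_B=p+N$. Define the blocks

$$I_0=\{0,\dots,p-1\},\qquad I_b=\{k_{b-1},\dots,k_b-1\}\quad(1\le b\le B).$$

Put $Z_b=z_{k_b}$ and $\Gamma_b=G_{k_b}$. Let $\theta_b$ be the total multiplier of block $I_b$ in $Q_{k_b}$, and let $R_b$ be the corresponding part of $Q_{k_b}$, divided by $\theta_b$. Then $\theta_0=1$, every $\theta_b$ is positive, and $R_b(Z_b)=-\Gamma_b$.

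Define $X_b$ and $s_b$ as in Lemma 2. Note that $X_b>\rho$ for $1\le b<B$. The remaining part of $Q_{k_b}$ involves only members of $\mathcal B_{k_{b-1}}$, so (8) gives

$$\theta_bs_b\ge\Gamma_{b-1}-\Gamma_b+X_b^2\ge0.\tag{14}$$

*Step 1: reduction to a bound on $\sum s_b$.* Let $b\ge1$ and $k\in I_b$. The points of $I_b$ lie within $\rho$ of $Z_{b-1}$, so $\|c(R_b)-h(z_k)\|\le2K\rho$. Put $E_k=R_b(z_k)+G_k$. Using $q_k(z_{k+1})\le-G_{k+1}$ and (5), we obtain

$$E_{k+1}\le(R_b-q_k)(z_{k+1})\le E_k-G_k+4K\rho\|z_{k+1}-z_k\|.$$

Here $E_{k_{b-1}}=s_b$ and $E_{k_b}=0$. Sum over each block, and then over all blocks. Since $\sum_k\|z_{k+1}-z_k\|^2<G/2$,

$$\frac{NG}2<\sum_{b=1}^Bs_b+G\sqrt{8KN}\le\sum_{b=1}^Bs_b+\frac{NG}4+8KG.$$

It is therefore enough to prove that

$$\sum_{b=1}^Bs_b\le17KG.\tag{15}$$

*Step 2: small multipliers grow.* Call $b$ *light* if $\theta_b<\tau$, and *heavy* otherwise. Let $b$ be light, with $b+1<B$. By (12), the last step of block $b$ has squared length at most $\tau G/2=\rho^2/16$. Thus $X_b\le5\rho/4$, and any point of $I_b$ is within $4\rho$ of any point of $I_{b+1}$. Consequently,

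$$2\theta_b\|c(R_{b+1})-c(R_b)\|\le8K\tau\rho=\rho<X_{b+1}.$$

Apply Lemma 2 to $\mathcal B_{k_b}$ and $\mathcal B_{k_{b+1}}$, with $t=\theta_b$. It gives $\Gamma_b-\Gamma_{b+1}\ge\theta_bs_{b+1}$. Together with (14), this yields

$$X_{b+1}^2\le(\theta_{b+1}-\theta_b)s_{b+1}.\tag{16}$$

*Step 3: the interval after a heavy block.* Let $a<l$ be consecutive members of the set formed by the heavy indices and $B$. This set contains $0$. Put

$$\Sigma=\sum_{b=a+1}^ls_b,\qquad D=\Gamma_a-\Gamma_l,\qquad D'=\begin{cases}\Gamma_{a-1}-\Gamma_l,&a\ge1,\\4G,&a=0.\end{cases}$$

By (16) and the Cauchy–Schwarz inequality, $\sum_{b=a+2}^{l-1}X_b\le\sqrt{\tau\Sigma}$. At most two further terms have $a<b\le l$, and by (9) their sum is at most $\sqrt{2D}$. Hence

$$\sum_{b=a+1}^lX_b\le\sqrt{\tau\Sigma}+\sqrt{2D}.$$

We claim that $\|c(R_b)-c(R_a)\|\le K\sqrt{D'}$ for $a<b\le l$.

If $a\ge1$, then (9) shows that the points of $I_a,\dots,I_l$ have mutual distances at most $\sqrt{D'}$. Also $\rho<X_a\le\sqrt{D'}$, so the claim follows from (13).

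If $a=0$, then for $i<p\le j$ we have, by (7),

$$\max\{\|z_i-z_j\|,\rho\}\le\|z_i-x^*\|+\sqrt G.$$

By (7) again, the average of the right-hand side with the multipliers of $Q_p$ is at most $2\sqrt G$. The claim again follows from (13).

Apply Lemma 2 to $\mathcal B_{k_a},\dots,\mathcal B_{k_l}$, with $t=\tau$:

$$\Sigma\le8KD+2K\sqrt{D'}\big(\sqrt{2D}+\sqrt{\tau\Sigma}\big)\le8KD+K(2D+D')+\frac\Sigma4+\frac{KD'}2.$$

Thus $\frac34\Sigma\le10KD+\frac32KD'$. Over all pairs $(a,l)$, the numbers $D$ sum to less than $G/2$, and the numbers $D'$ sum to less than $5G$. Therefore $\frac34\sum_bs_b\le\frac{25}2KG$, which proves (15). □

**Corollary 1.** *Assume (4), and run Algorithm 1 from one point.*

*(a) If $F$ is bounded on bounded subsets of $C$, then $G_k\to0$ and $z_k\to x^*$ strongly.*

*(b) Suppose that $\|h(z)-h(z')\|\le L\|z-z'\|+H\|z-z'\|^\nu$ on $C$, with $L,H\ge0$ and $0\le\nu<1$. For $0<\delta^2\le G_1/2$, the number of indices with $G_k>\delta^2$ is at most an absolute constant times*

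$$(1+L)\log\frac{G_1}{\delta^2}+\frac1{1-\nu}\Big(\frac H{\delta^{1-\nu}}\Big)^{2/(1+\nu)}.$$

*Proof.* (a) The trial points are bounded by (7), so $\|h(z_i)-h(z_j)\|\le M$ for some $M$. Then (13) holds with $K=\max\{1,M^2/G_p\}$. Hence every positive value $G_p$ is eventually halved.

(b) If $G_p\ge\gamma>0$, then (13) holds with

$$K(\gamma)=\max\big\{1,\ 2L,\ (4H^2/\gamma^{1-\nu})^{1/(1+\nu)}\big\}.\tag{17}$$

This is also true for $\nu=1$. Thus at most $\lceil100K(\gamma)\rceil$ indices have $G_k\in(\gamma,2\gamma]$. Sum over $\gamma=2^j\delta^2<G_1$, $j\ge0$. □

To confirm that these orders cannot be improved, we use the resisting-oracle technique of [14].

**Proposition 1.** *Let $C=\mathcal H$ be infinite-dimensional, $x=0$, $\lambda=1$, $K\ge1$ and $\rho>0$. Consider a deterministic method that evaluates $F_0$ at $N$ points and returns $\hat z$. There is a monotone $F_0$ with $\|F_0(z)-F_0(z')\|\le K\min\{\|z-z'\|,\rho\}$ for which the solution of the subproblem (2) satisfies*

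$$\|x^*\|^2\le K\rho^2/4,\qquad\|\hat z-x^*\|^2\ge K\rho^2e^{-4N/K}/16.$$

*Proof.* Put $\beta=K/(K+2)$, and choose $n$ with $\beta^{2(n-N)}\le1/2$. On $\mathbb R^n$, define $(Aw)_i=\sum_{j\le i}w_j$, so that $\langle Aw,w\rangle\ge\|w\|^2/2$. Let $W=\{w\ge0:\sum_iw_i\le1\}$, and let $w(\zeta)$ be the unique $w\in W$ with

$$\langle Aw+\zeta-\mathbf 1,w'-w\rangle\ge0\quad\forall w'\in W.$$

Adding two such inequalities shows that $-w(\cdot)$ is monotone and $2$-Lipschitz. Its range has diameter at most $\sqrt2$.

If $\zeta_{i-1}=\zeta_i$, then $w_i(\zeta)=0$. Indeed, let $w'$ be obtained by moving the mass $w_i$ to coordinate $i-1$. The inequality then reads $-w_i^2\ge0$.

For $U:\mathbb R^n\to\mathcal H$ with orthonormal columns, set

$$F_0(z)=-\tfrac12K\rho\,Uw(U^*z/\rho).$$

This map has the stated monotonicity and continuity properties. For $\zeta_i=\beta^i$ we have $w(\zeta)=2\zeta/K$, so $x^*=\rho U\zeta$.

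Choose column $j$ of $U$ after the $j$th query, orthogonal to all queries so far. Choose the columns after the $N$th orthogonal to all queries and to $\hat z$. The $j$th answer then involves only the first $j$ columns, so the construction is consistent. It gives

$$\|\hat z-x^*\|^2\ge\rho^2\sum_{i=N+1}^n\beta^{2i}.$$

Both estimates follow from $K/8\le\beta^2/(1-\beta^2)\le K/4$ and $\beta\ge e^{-2/K}$. □

For $K$-Lipschitz maps with $\|x^*\|\le R$, take $\rho=2R/\sqrt K$. Accuracy $\delta$ then requires $N\ge\frac K2\log\frac R{2\delta}$.

For $\nu$-Hölder maps with constant $H$ and $\nu<1$, let $\delta$ be small, and choose $K,\rho$ by $K\rho^2=64\delta^2$ and $K\rho=H\rho^\nu$. Then $N\ge K/3$, which has order $(H/\delta^{1-\nu})^{2/(1+\nu)}$.

On each of these classes with $\|x^*\|\le R$, the start $z_0=0$ gives a uniformly bounded $G_1=\|F_0(0)\|^2$. Thus, as $\delta\to0$, Algorithm 1 is optimal on each class, up to a factor depending only on $\nu$.

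### 3.2. Bounded memory

The customary way to limit the size of a bundle loses the rate of Theorem 1.

**Example 1.** Let $C=\mathbb R^2$, $\alpha=1$ and $F=I+KJ$, where $J$ is the rotation by a right angle and $K\ge2$. Then $x^*=0$, and $h$ is $K$-Lipschitz. Start from $z_0\ne0$, and use the bundles $\mathcal B_1=\{q_0\}$ and $\mathcal B_{k+1}=\{Q_k,q_k\}$.

Put $\kappa=1+K^2$ and $e_k=\|z_k\|^2$. Then $G_1=\kappa e_0\le3e_1$. If $G_k\le3e_k$, direct minimization gives

$$z_{k+1}=z_k-\theta F(z_k),\qquad\theta=\frac{G_k}{2\kappa e_k}\le\frac3{2\kappa}<\frac12,$$

$$G_{k+1}=(1-\theta/2)G_k,\qquad3e_{k+1}-G_{k+1}=(1-2\theta)(3e_k-G_k).$$

By induction,

$$3\|z_k\|^2\ge G_k\ge\Big(1-\frac3{4\kappa}\Big)^{k-1}G_1.$$

So each halving of $G_k$ takes at least a constant times $K^2$ iterations.

The proof of Theorem 1 suggests what should be kept: the cuts of the last iteration after which progress slowed down.

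**Algorithm 2.** Choose $z_0\in C$, and set $\mathcal B_1=\{q_0\}$. For $k\ge1$, compute the data $(z_k,G_k,Q_k)$ of $\mathcal B_k$, and stop if $G_k=0$. Write

$$Q_k=\theta_kq_{k-1}+(1-\theta_k)P_k,$$

where $\theta_k$ is the multiplier of $q_{k-1}$, and $P_k$ is the normalized remainder. If $\theta_k=1$, take $P_k=q_{k-1}$.

For $k\ge2$, put $\delta_k=1-G_k/G_{k-1}$. Let $a$ be the largest index with $2\le a<k$ and $\delta_{a+1}<\delta_a$. Set

$$\mathcal B_{k+1}=\{q_k,\ q_{k-1},\ P_k,\ q_{a-1},\ P_a\},$$

omitting the last two cuts if no such $a$ exists.

Apart from $q_k$, all members of $\mathcal B_{k+1}$ lie in $\operatorname{conv}\mathcal B_k$. Also $Q_k\in\operatorname{conv}\mathcal B_{k+1}$. Hence (12) and the positivity of the newest multiplier remain valid.

**Theorem 2.** *Assume (4), and let $h$ be $K$-Lipschitz on $C$, with $K\ge1$. Unless it stops earlier, Algorithm 2 satisfies $G_{p+N}\le G_p/2$ for all $p\ge1$ and all integers $N\ge50K$.*

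*Proof.* Put $G=G_p$, $\tau=1/(4K)$ and $X_k=\|z_k-z_{k-1}\|$. Suppose that $G_{p+N}>G/2$. Call $k\in(p,p+N]$ *light* if $\delta_k<\tau$, and *heavy* otherwise. Since $\sum\delta_k<\log2$, fewer than $3K$ indices are heavy.

Let $k<p+N$ be light, and put $t=\delta_k+X_k^2/G_{k-1}$. By (12), $t\le\theta_k$. By (9), $t\le2\delta_k<1/(2K)$. Apply Lemma 2 to $\mathcal B_k,\mathcal B_{k+1}$, with $R_0=q_{k-1}$ and $R_1=q_k$:

$$\delta_{k+1}G_k\ge X_{k+1}^2+tG_k-X_kX_{k+1}\ge tG_k-X_k^2/4.$$

As $G_k\ge G_{k-1}/2$, we conclude that

$$\delta_{k+1}\ge\delta_k+X_k^2/(2G_{k-1}).\tag{18}$$

Consider a maximal run $a+1,\dots,l$ of light indices, of length $n=l-a$. By (18) and $X_l^2\le\tau G$,

$$\sum_{k=a+1}^lX_k^2\le3\tau G.\tag{19}$$

Suppose first that $a=p$. The function $Q_{k-1}-q_{k-1}$ equals $-G_{k-1}$ at $z_{k-1}$. By (6), it is at least $G_k-G_{k-1}$ at $z_k$. So (5) and (7) give

$$G_k\le2\|h(z_{k-1})-c(Q_{k-1})\|X_k\le2K\sqrt{2G_{k-1}}\,X_k.$$

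Hence $X_k^2>G/(32K^2)$, and (19) yields $n<24K$.

Suppose now that $a>p$. Then $a$ is heavy, so $\theta_a\ge\delta_a\ge\tau>\delta_{a+1}$. By (18), $\delta_k$ does not decrease within the run. Therefore $q_{a-1}$ and $P_a$ belong to all of $\mathcal B_{a+1},\dots,\mathcal B_l$.

Put $D=G_{a-1}-G_l$. By (9), for $a<k\le l$,

$$\|z_{k-1}-z_{a-1}\|\le\sqrt{G_{a-1}-G_a}+\sqrt{G_a-G_l}\le\sqrt{2D}.$$

Apply Lemma 2 to $\mathcal B_a,\dots,\mathcal B_l$, with the cuts $q_{a-1},\dots,q_{l-1}$ and $t=\tau$. Using (19), we obtain

$$\frac{nG}2\le4KD+\sqrt{6KDnG}\le10KD+\frac{nG}4.$$

Thus $n\le40KD/G$. The numbers $D$ of different runs sum to less than $G/2$. Altogether, $N<3K+24K+20K$. □

### 3.3. Inexact proximal methods

We now use the setting of Sect. 2.2. Let $y_k,v_k,\varepsilon_k$ be given by Lemma 3 for $\mathcal B_k$. For $\sigma\in(0,1)$, consider the test

$$G_k\le\sigma\|y_k-x\|^2.\tag{20}$$

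By Lemma 3, it implies $S(y_k,v_k)\le\sigma\|y_k-x\|^2$. This is the acceptance rule of [19, Algorithm 1], whose next center is $x-\lambda v_k=z_k$.

**Theorem 3.** *Let $d=\|x^*-x\|>0$. The test (20) holds as soon as $G_k\le\sigma d^2/4$. In particular:*

*(a) If $F_0$ is bounded on bounded subsets of $C$, Algorithm 1 meets the test after finitely many evaluations.*

*(b) Let $T=F_0+N_C$, with $F_0$ $L$-Lipschitz, and let $x\in C$. Start from the projection $z_0$ of $x-\lambda F_0(x)$ onto $C$. Then Algorithms 1 and 2 meet the test within $O\big((1+\lambda L)\log\frac{2+\lambda L}\sigma\big)$ evaluations.*

*Proof.* If $G_k\le\sigma d^2/4$, then $\|y_k-x^*\|\le d/2$ by (7). Hence $\|y_k-x\|\ge d/2$, and (20) follows. Part (a) is now a consequence of Corollary 1.

For (b), note that $x^*$ is the projection of $x-\lambda F_0(x^*)$ onto $C$. Thus $\|z_0-x\|\le(1+\lambda L)d$. For $u\in C$, the projection inequality at $z_0$ gives

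$$q_0(u)\ge2\lambda\langle F_0(z_0)-F_0(x),u-z_0\rangle+\|u-z_0\|^2\ge-\lambda^2L^2\|z_0-x\|^2.$$

So $G_1\le(1+\lambda L)^4d^2$. Apply Theorem 1 or 2 with $K=\max\{1,\lambda L\}$. □

The pool can also be carried from one subproblem to the next. Keep the center $x$ fixed, choose $\lambda_0>0$, and set $\lambda_j=2^j\lambda_0$. In *stage* $j$, run Algorithm 1 for $\lambda_j$ until (20) holds with $\sigma=1/4$, starting from all points evaluated so far. Given $\eta>0$, stop after the first stage whose output satisfies $\|y-x\|\le\eta\lambda_j/2$.

For merely monotone problems, this attains the order of Mirror-Prox [13], in the accuracy measure of [12]. The set $C$ may be unbounded, and no constant of the problem is needed.

**Theorem 4.** *Let $F_0$ be $\nu$-Hölder on $C$ with constant $H$, where $0<\nu\le1$. Suppose that $T^{-1}(0)\ne\emptyset$ and $R=\operatorname{dist}(x,T^{-1}(0))>0$. The procedure stops with*

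$$v\in T^\varepsilon(y),\qquad\|v\|\le\eta,\qquad\varepsilon\le\eta R.$$

*Stage $0$ is finite and independent of $\eta$. The later stages together use*

$$O\Big(\frac1\nu\Big(\frac{HR^\nu}\eta\Big)^{2/(1+\nu)}+\log\Big(2+\frac R{\eta\lambda_0}\Big)\Big)$$

*evaluations.*

*Proof.* Every stage is finite by Theorem 3(a). It is standard that the numbers $d_j=\|(I+\lambda_jT)^{-1}x-x\|$ are positive, nondecreasing and at most $R$. At the end of stage $j$, (7) and (20) give

$$\|y-x\|\le2d_j,\qquad G\le d_j^2,\qquad\|z-x\|\le2d_j.$$

Also $\|y-z\|\le\sqrt G\le\|y-x\|/2$ by Lemma 3. If the procedure stops here, then

$$\|v\|\le\frac{3\|y-x\|}{2\lambda_j}\le\eta,\qquad\varepsilon\le\frac{\|y-x\|^2}{8\lambda_j}\le\eta R.$$

If stage $j\ge1$ is executed, the stopping rule failed in stage $j-1$, and so $\eta\lambda_j<8d_j\le8R$.

Let $(z,G,Q)$ be the final data of stage $j-1$. Let $Q'$ be the cut with the same points and weights as $Q$, formed with $\lambda_j$. By (11) and (6), for $u\in C$,

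$$Q'(u)\ge2Q(u)-\|u-x\|^2\ge-2G-2\|z-x\|^2\ge-10d_j^2.$$

Stage $j$ therefore starts with a gap of at most $10d_j^2$. By Theorem 3, it ends no later than when the gap reaches $d_j^2/16$. This takes at most eight halvings, each starting above $(\eta\lambda_j/32)^2$. By (17), each halving costs

$$O\big(1+(H\lambda_j^\nu/\eta^{1-\nu})^{2/(1+\nu)}\big)$$

evaluations. Sum over those $j\ge1$ with $\lambda_j<8R/\eta$. □

## 4. Concluding remarks

Under (4), the pooled regularized gap function bounds the error and supplies trial points that achieve the optimal order of complexity on Lipschitz and Hölder classes. For proximal subproblems, it also certifies an acceptable step.

The constants $100$ and $50$ have not been optimized, and errors in solving (3) have not been considered. We do not know whether three or four cuts suffice in the Lipschitz case. We also do not know whether a bounded number of cuts, selected without knowledge of the continuity modulus, preserves Theorem 1 for Hölder maps.
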